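# How fast do random rounding errors grow in the scheme of divided differences?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For real, monotonically ordered knots, the scheme of divided differences and Aitken's algorithm are backward stable with a constant proportional to the degree $n$. The usual probabilistic rule would replace $n$ by $\sqrt n$. We find the correct order for mean independent rounding errors, such as those of stochastic rounding, when each operation is performed afresh and $10n\epsilon_M\le1$. With high probability the relative perturbation of the $j$th function value is $O(\epsilon_M\sqrt{\Phi_j})$, where $\Phi_j$ is an explicit sum of $n$ terms depending only on the knots. If the errors of the divisions have variance of order $\epsilon_M^2$, this order is attained in mean square for all monotone knots and large $n$. Away from the ends of the interval, equidistant and Chebyshev knots give $\sqrt{\Phi_j}\asymp n^{1/4}$, the smallest possible order. For meshes with gap ratio at most $r$, the worst order away from the ends is $n^{1/4}$ if $r<2$, $n^{1/4}\sqrt{\log n}$ if $r=2$, and $n^{(1-1/r)/2}$ if $r>2$.

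*AMS subject classification:* 65D05, 65G50, 60J10

## 1. Introduction

This paper concerns the accumulation of random rounding errors in two classical interpolation algorithms. Let $n\ge1$, let $z_0<z_1<\dots<z_n$ be real knots and let $f_0,\dots,f_n$ be real values. Following Smoktunowicz, Kosowski and Wróbel [13], we treat divided differences and values of the interpolating polynomial together.

**Problem I.** Given real $z$ and $t$, evaluate
$$
p_n(z;t)=\sum_{j=0}^n f_j\ell_j,\qquad \ell_j=\prod_{i\ne j}\frac{z-tz_i}{z_j-z_i}. \tag{1}
$$

Thus $p_n(1;0)$ is the $n$th Newton coefficient and $p_n(z;1)$ is the value of the interpolating polynomial.

**Definition 1.** Numbers $\delta_0,\dots,\delta_n$ are *backward errors* of a computed value $\tilde p_n$ if
$$
\tilde p_n=\sum_{j=0}^n f_j(1+\delta_j)\,\ell_j. \tag{2}
$$

For monotone knots the classical triangular scheme has backward errors $|\delta_j|\le5n\epsilon_M+O(\epsilon_M^2)$, where $\epsilon_M$ is the machine precision. This is Proposition 1 of [13], where the case of divided differences is attributed to Kiełbasiński. See also [8, Section 5.3] and [1]. A second algorithm, proposed in [13], has essentially the same bound for every ordering. So for monotone knots the worst-case bounds do not distinguish the two methods.

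For random rounding errors, a constant $n$ can usually be replaced by $\sqrt n$. This rule was made rigorous by Higham and Mary [9], and for stochastic rounding by Connolly, Higham and Mary [3]. It was extended to general sum-product algorithms in [12]; see also the survey [6]. A slower growth was found by Croci and Giles [4]: for the one-dimensional heat equation on a uniform grid, diffusion averages the errors, and they grow like the fourth root of the number of time steps.

We ask whether the table of divided differences averages its own rounding errors, and how this depends on the knots. The question does not seem to have been considered. The recurrence has variable coefficients, and both exponents $1/4$ and $1/2$ turn out to occur, as does every exponent between them.

Section 2 recalls the two algorithms. In Section 3 we attach a number $V_j$ to each knot and determine it, up to absolute constants, for all monotone knots (Theorem 1). In Section 4 we show that $\delta_j=O(\epsilon_M\sqrt{V_j})$ with high probability, provided the errors are mean independent, each operation is performed afresh, and $10n\epsilon_M\le1$. A matching lower bound holds under an assumption on the variances (Theorem 2). Under a similar assumption the second algorithm of [13] is no better than the square root rule. Section 5 gives the threshold at gap ratio $2$ (Theorem 3) and the fourth root law for equidistant and Chebyshev knots (Theorem 4).

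The gain concerns inner knots, since $V_0=V_n=n$ always. Proposition 2 gives conditions under which it nevertheless carries over to the whole computed value. We make no claim about deterministic rounding to nearest.

## 2. Algorithms

The first algorithm is the scheme of divided differences for $z=1$, $t=0$, and Aitken's algorithm (also named after Neville) for $t=1$.

**Algorithm I**

Put $c_{a,a}:=f_a$ for $a=0,\dots,n$. For the pairs $0\le a<b\le n$, in order of increasing $b-a$, compute
$$
c_{a,b}:=\frac{(z-tz_b)\,c_{a,b-1}-(z-tz_a)\,c_{a+1,b}}{z_a-z_b}. \tag{3}
$$
Return $p_n(z;t):=c_{0,n}$.

In exact arithmetic $c_{a,b}=\sum_{j=a}^b f_j\ell_j^{a,b}$, where $\ell_j^{a,b}$ is the product in (1) restricted to $a\le i\le b$. Every entry is thus the output of the same algorithm on fewer knots, and it suffices to study $c_{0,n}$.

The second algorithm is that of [13], restricted to one degree $n$. It requires $z\ne tz_j$ for all $j$.

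**Algorithm II**

1. Compute $A:=\prod_{i=0}^n(z-tz_i)$.
2. For each $j$, divide $f_j/(z-tz_j)$ by $\prod_{i<j}(z_j-z_i)$, and then successively by $z_j-z_{j+1},\dots,z_j-z_n$. Call the result $y_j$.
3. Return $p_n(z;t):=A\sum_jy_j$.

## 3. New constant

The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise. We write $x\asymp y$ for $cy\le x\le Cy$.

Fix $j$ and consider a random walk on the pairs $(a,b)$ with $a\le j\le b$. It starts at $(0,n)$. From $(a,b)$ with $a<b$ it moves to $(a,b-1)$ with probability
$$
\rho_{a,b}=\frac{z_b-z_j}{z_b-z_a},
$$
and to $(a+1,b)$ otherwise. We say that the step *removes* the knot $z_b$ or $z_a$, respectively. After $n$ steps the walk reaches $(j,j)$. Sums over paths are a standard way of reading triangular schemes (cf. [7]).

Let $W^j_{a,b}$ be the probability that the walk visits $(a,b)$, and put
$$
V_j=\sum_{a<b}\big(W^j_{a,b}\big)^2. \tag{4}
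$$
This is the expected number of nonterminal states shared by two independent walks, a quantity familiar from the theory of directed polymers [2]. Since $W^j_{0,n}=1$ and $\sum_{a<b}W^j_{a,b}=n$, we have $1\le V_j\le n$.

We shall show that $V_j$ can be read off from one deterministic path. Put $v_i=1/|z_i-z_j|$ and $v_j=\infty$. These numbers increase as $i$ approaches $j$ from either side. For $a\le j\le b$ let
$$
X_a=\sum_{i\le a}v_i,\quad Y_b=\sum_{i\ge b}v_i,\quad h_{a,b}=\max(v_a,v_b),\quad \sigma_{a,b}^2=\sum_{i\le a}v_i^2+\sum_{i\ge b}v_i^2,
$$
with $X_{-1}=Y_{n+1}=0$. Let $\phi_{a,b}=h_{a,b}/\sigma_{a,b}$ if $a<j<b$, and $\phi_{a,b}=1$ otherwise.

**Algorithm III**

1. Put $a:=0$, $b:=n$, $\Phi_j:=0$.
2. While $a<b$, add $\phi_{a,b}$ to $\Phi_j$, and then put $a:=a+1$ if $X_a\le Y_b$ and $b:=b-1$ otherwise.

With running sums this takes $O(n)$ operations.

Let $(a_m,b_m)$, $m=1,\dots,n$, be the successive pairs with $a<b$ in Algorithm III. We call them the *mean path*, and write $h_m,\sigma_m,\phi_m$ for the corresponding quantities. The sequences $h_m$ and $\sigma_m$ are nondecreasing.

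Put $\tau_0=0$ and $\tau_m=\min(X_{a_m},Y_{b_m})$. The algorithm merges the increasing sequences $X_0,\dots,X_{j-1}$ and $Y_n,\dots,Y_{j+1}$, so
$$
\max(X_{a_m-1},Y_{b_m+1})=\tau_{m-1}\le\tau_m=\min(X_{a_m},Y_{b_m}). \tag{5}
$$
The way ties are broken plays no role below, so left and right may be interchanged in the proofs.

For $\sigma_m<\infty$ let
$$
Q_m=\sum_{i=1}^m(v_{a_i}+v_{b_i})(\tau_i-\tau_{i-1}),\qquad Q_0=0.
$$
A knot $z_i$ removed in one of the first $m$ steps has been an end point during a $\tau$-interval of length $v_i$, and so contributes $v_i^2$ to $Q_m$. The one remaining end point of $(a_m,b_m)$ contributes between $0$ and its $v_i^2$. Hence
$$
\sigma_m^2-h_m^2\le Q_m\le\sigma_m^2. \tag{6}
$$

We shall use the fact that a convolution of log-concave densities is log-concave, and two classical inequalities.

**Lemma 1.** *Let $Z$ be a real random variable with a log-concave density $\psi$. Then $\mathbb P(Z\ge\mathbb EZ)\ge1/e$. If $\psi$ is continuous, then $\psi(0)^2\,\mathbb EZ^2\le2$.*

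*Proof.* The first statement is Grünbaum's inequality [11, Lemma 5.4]. For the second, assume $\psi(0)>0$ and put $\mu=\int_0^\infty\psi$. The function $\psi_1(x)=\psi(0)e^{-\psi(0)x/\mu}$ has the same integral over $(0,\infty)$.

Since $\log(\psi/\psi_1)$ is concave and vanishes at $0$, there is $x_0$ such that $\psi\ge\psi_1$ on $(0,x_0)$ and $\psi\le\psi_1$ on $(x_0,\infty)$. So $\int_0^\infty(x^2-x_0^2)(\psi-\psi_1)\le0$, which gives $\int_0^\infty x^2\psi\le2\mu^3/\psi(0)^2$. Add the same estimate for the negative half-line. ∎

**Theorem 1.** *For all real knots $z_0<\dots<z_n$ and all $j$ we have $V_j\asymp\Phi_j$, with absolute constants.*

*Proof.* We embed the walk in continuous time. This device is due to Rubin (see [5], and [10] for urns of the present kind). Let $E_0,\dots,E_n$ be independent exponential variables with mean $1$, and put
$$
S_a=\sum_{i\le a}v_iE_i,\qquad T_b=\sum_{i\ge b}v_iE_i,\qquad S_{-1}=T_{n+1}=0.
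$$
Let the left index be $a$ during $[S_{a-1},S_a)$, and let the right index be $b$ during $[T_{b+1},T_b)$. In the state $(a,b)$ the two indices jump at the rates $z_j-z_a$ and $z_b-z_j$. The successive states therefore form our walk.

*Step 1: the lower bound.* Let $I_m$ be the left index of the $m$th state of the walk, so that
$$
V_j=\sum_{m=1}^n\sum_i\mathbb P(I_m=i)^2.
$$
Fix $m$, write $(a,b)=(a_m,b_m)$, and assume by symmetry that $v_a\ge v_b$. Then $b>j$.

Almost surely, $I_m\ge a$ if and only if $T_b-S_{a-1}>0$. This variable has a log-concave density, and its mean is nonnegative by (5). Lemma 1 gives $\mathbb P(I_m\ge a)\ge1/e$. If $a=j$, it follows that $\mathbb P(I_m=j)^2\ge e^{-2}\phi_m$.

Now let $a<j$ and $q=\lceil5/\phi_m\rceil$. Suppose that $I_m>a+q$, which requires $a+q<j$. Among the first $m-1=a+n-b$ jumps, more than $a+q$ are then on the left and fewer than $n-b$ are on the right. Thus $S_{a+q}<T_{b+1}$, and so
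$$
S_a-T_{b+1}+h_m(E_{a+1}+\dots+E_{a+q})<0.
$$
By (5) the left side has mean at least $qh_m$. Its variance is at most $\sigma_m^2+qh_m^2$. Chebyshev's inequality bounds the probability of this event by $1/25+1/5$.

Hence $\mathbb P(a\le I_m\le a+q)\ge1/e-6/25>1/8$. Since $q+1\le7/\phi_m$, the Cauchy–Schwarz inequality gives $\sum_i\mathbb P(I_m=i)^2\ge\phi_m/448$. Summing over $m$ yields $V_j\ge\Phi_j/448$.

*Step 2: the contribution of one knot.* Consider the knot removed at the $m$th step of the mean path. For every edge that removes this knot, square the probability that the walk uses the edge, and let $U_m$ be the sum of these squares. Then $U_m\le1$. Since $W^j_{a,b}$ is the sum of at most two edge probabilities,
$$
V_j\le2\sum_{m=1}^nU_m. \tag{7}
$$
If $\phi_m>1/2$, then $U_m\le2\phi_m$.

For the other $m$, define $H(x)=h_i$ for $\tau_{i-1}<x\le\tau_i$ and $H(x)=\infty$ for $x>\tau_n$. Put
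$$
F_m(k)=\min\Big\{1,\frac{H(\tau_m+k\sigma_m)}{\sigma_m}\Big\}.
$$
We claim that
$$
U_m\le2\sum_{k\ge1}e^{(2-k)/4}F_m(k)\qquad\text{if }\phi_m\le1/2. \tag{8}
$$

By symmetry let the removed knot be $z_b$ with $b=b_m$, so that $\tau_m=Y_b$. Write $\sigma=\sigma_m$. Let $J$ be the left index at time $T_b$. Then $U_m=\sum_a\mathbb P(J=a)^2$.

For $a<j$ let $\psi$ be the density of $S_a-T_b$, which is continuous and log-concave. Conditioning on $T_b-S_{a-1}$ and applying Lemma 1, we get
$$
\mathbb P(J=a)=\mathbb P(0<T_b-S_{a-1}<v_aE_a)=v_a\psi(0)\le\frac{\sqrt2\,v_a}{\big(\sigma_{a,b}^2+(X_a-Y_b)^2\big)^{1/2}}.
$$
If $a\ge a_m$, then $\sigma_{a,b}\ge\sigma$. If $a<a_m$, then by (5)
$$
\sigma^2-\sigma_{a,b}^2\le(X_{a_m-1}-X_a)^2+h_m^2\le(Y_b-X_a)^2+\sigma^2/4.
$$
In both cases $\mathbb P(J=a)\le2\min\{1,v_a/\sigma\}$, and this is trivially true for $a=j$.

Let $a^*\le j$ be the first index with $v_{a^*}\ge\sigma$, and let $J'=\min(J,a^*)$. We obtain
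$$
U_m\le2\,\mathbb E\min\{1,v_{J'}/\sigma\}. \tag{9}
$$

Let $a_m\le a<a^*$ and $\Delta=X_a-\tau_m$. All $v_i$ occurring in $S_a$ and $T_b$ are at most $\sigma$. Since $X_{a_m}\ge\tau_m$, we have $\sigma_{a,b}^2\le\sigma^2+\sigma\Delta$. Using $\mathbb Ee^{x(E_i-1)}\le e^{x^2}$ for $|x|\le1/2$, we find
$$
\mathbb P(J>a)\le\mathbb E\,e^{(T_b-S_a)/(2\sigma)}\le\exp\Big(-\frac{\Delta}{2\sigma}+\frac{\sigma_{a,b}^2}{4\sigma^2}\Big)\le\exp\Big(\frac14-\frac{\Delta}{4\sigma}\Big).
$$
For an integer $k\ge1$, take the first $a$ with $X_a\ge\tau_m+k\sigma$. Then $a\ge a_m$, and $J'>a$ is possible only if $a<a^*$. Therefore
$$
\mathbb P(X_{J'-1}\ge\tau_m+k\sigma)\le e^{(1-k)/4}.
$$
Finally, $X_{a-1}<x$ implies $v_a\le H(x)$, because $x\le\tau_i\le X_{a_i}$ forces $a\le a_i$. Splitting the expectation in (9) according to the least $k\ge1$ with $X_{J'-1}<\tau_m+k\sigma$ gives (8).

*Step 3: removing the shift.* A single $F_m(k)$ may be much larger than $\phi_m$. We show that nevertheless
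$$
\sum_{m:\ \sigma_m<\infty}F_m(k)\le28\,k\,\Phi_j. \tag{10}
$$
For $s=2^i$, $i\in\mathbb Z$, let $B_s=\{m:s\le\sigma_m<2s\}$, which is an interval of integers, and let $\Sigma_s=\sum_{m\in B_s}\phi_m$. Let $m_0$ be the first element of a nonempty $B_s$.

If $h_{m_0}\ge s/4$, then $\phi_m\ge1/8$ on $B_s$, and so $\sum_{B_s}F_m(k)\le8\Sigma_s$.

Suppose that $h_{m_0}<s/4$. Put
$$
\underline v=\min(v_{a_{m_0}},v_{b_{m_0}}),\qquad q=2\lceil2ks/\underline v\rceil\le5ks/\underline v.
$$
Of three consecutive steps, two remove knots on the same side. Hence $\tau_{m+2}\ge\tau_m+\underline v$ for $m_0\le m\le n-2$. If $m$ and $m+q$ both lie in $B_s$, it follows that $\tau_m+k\sigma_m\le\tau_{m+q}$, and so $F_m(k)\le h_{m+q}/s\le2\phi_{m+q}$. Consequently
$$
\sum_{m\in B_s}F_m(k)\le q+2\Sigma_s.
$$

We bound $q$ by means of the preceding block. For $m\le m_0$, (5) gives $\tau_m-\tau_{m-1}\le\min(v_{a_m},v_{b_m})\le\underline v$. Thus $Q_m-Q_{m-1}\le2h_m\underline v$. By (6),
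$$
Q_{m_0-1}\ge s^2-3h_{m_0}^2\ge\tfrac{13}{16}s^2.
$$
Let $m_1$ be the number of indices with $\sigma_m<s/2$. Then $Q_{m_1}\le s^2/4$ and $B_{s/2}=\{m_1+1,\dots,m_0-1\}$. Therefore
$$
\tfrac12s^2\le Q_{m_0-1}-Q_{m_1}\le2\underline v\sum_{m\in B_{s/2}}h_m\le2\underline v\,s\,\Sigma_{s/2},
$$
which gives $q\le20k\Sigma_{s/2}$.

In both cases $\sum_{B_s}F_m(k)\le8\Sigma_s+20k\Sigma_{s/2}$. Summing over $s$ proves (10). Now (7), (8) and (10) yield $V_j\le C\Phi_j$. ∎

**Remark 1.** A finite $\sigma_m^2$ is a sum of $m+1$ terms, none exceeding $h_m^2$. So $\phi_m\ge(m+1)^{-1/2}$ for all $m$, and for all knots
$$
\sqrt{n/2}\le\Phi_j\le n. \tag{11}
$$

## 4. Error analysis of algorithms

We exclude overflow and underflow. As in [13], the data and the products $tz_i$ are taken to be exact. Let $\eta_1,\eta_2,\dots$ be the relative errors of the operations, in the order of execution. We assume that they are random and satisfy
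$$
|\eta_k|\le\epsilon_M,\qquad \mathbb E(\eta_k\mid\eta_1,\dots,\eta_{k-1})=0. \tag{12}
$$
Stochastic rounding has this property, with $\epsilon_M$ equal to twice the unit roundoff [3].

Lower bounds need an assumption that errors actually occur. For them, and only for them, we require that certain operations satisfy
$$
\mathbb E\,\eta_k^2\ge\kappa^2\epsilon_M^2 \tag{13}
$$
with some $\kappa>0$. This is an additional hypothesis, since stochastic rounding may perform an operation exactly.

### 4.1. Error analysis of Algorithm I

**Theorem 2.** *Assume (12) and $10n\epsilon_M\le1$. Suppose that the operations in (3) are performed afresh for each entry. Then the value computed by Algorithm I has backward errors $\delta_j$ with the following properties.*

*(a) For any fixed real $g_0,\dots,g_n$ and any $\lambda\ge1$, with probability at least $1-2e^{-\lambda^2/2}$,*
$$
\Big|\sum_jg_j\delta_j\Big|\le11\,\lambda\,\epsilon_M\sum_j|g_j|\sqrt{V_j}. \tag{14}
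$$

*(b) If, for a given $j$, (13) holds for the division in every entry $c_{a,b}$ with $a\le j\le b$ and $a<b$, then*
$$
(\mathbb E\,\delta_j^2)^{1/2}\ge\epsilon_M\Big(\frac\kappa2\sqrt{V_j}-\frac15\Big).
$$

A unit vector $g$ in (14) bounds a single $\delta_j$, while $g_j=f_j\ell_j$ bounds $|\tilde p_n-p_n|$. If $f_j$ is the only nonzero value and $\ell_j\ne0$, then $\delta_j$ is the relative error of the result. In that case (b) does not depend on how the backward errors are chosen.

*Proof.* Within one entry, number the errors $\eta_1,\dots,\eta_7$. They belong, in this order, to the difference $z-tz_b$ and its product, the difference $z-tz_a$ and its product, the subtraction in the numerator, the denominator, and the division. Then
$$
\tilde c_{a,b}=\frac{\xi'\,(z-tz_b)\,\tilde c_{a,b-1}-\xi''\,(z-tz_a)\,\tilde c_{a+1,b}}{z_a-z_b},
$$
where
$$
\xi'=\frac{(1+\eta_1)(1+\eta_2)(1+\eta_5)(1+\eta_7)}{1+\eta_6}
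$$
and $\xi''$ has $\eta_3,\eta_4$ in place of $\eta_1,\eta_2$.

We have $(z-tz_b)\ell_j^{a,b-1}=(z_j-z_b)\ell_j^{a,b}$, and similarly on the left. Induction, as in [13], gives $\tilde c_{a,b}=\sum_jf_j\theta^j_{a,b}\ell_j^{a,b}$, where $\theta^j_{j,j}=1$ and
$$
\theta^j_{a,b}=\rho_{a,b}\,\xi'\,\theta^j_{a,b-1}+(1-\rho_{a,b})\,\xi''\,\theta^j_{a+1,b}.
$$
Terms with coefficient zero are omitted. In particular,
$$
(1-\epsilon_M)^{5(b-a)}\le\theta^j_{a,b}\le(1-\epsilon_M)^{-5(b-a)},\qquad (1-\epsilon_M)^{5n}\ge\tfrac12.
$$

Put $\delta_j=\theta^j_{0,n}-1$ and
$$
D^j_{a,b}=\theta^j_{a,b}-\rho_{a,b}\,\theta^j_{a,b-1}-(1-\rho_{a,b})\,\theta^j_{a+1,b}.
$$
For fixed rounding errors, $D^j_{a,b}$ is the expected decrease of $\theta^j$ in one step of the walk from $(a,b)$. Telescoping along the walk gives the exact identity
$$
\delta_j=\sum_{a<b}W^j_{a,b}D^j_{a,b}. \tag{15}
$$
Both $|\xi'-1|$ and $|\xi''-1|$ are at most $(1-\epsilon_M)^{-5}-1$. Hence
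$$
|D^j_{a,b}|\le(1-\epsilon_M)^{-5n}\big(1-(1-\epsilon_M)^5\big)\le10\epsilon_M.
$$

Let $\mathcal F_{a,b}$ be generated by the errors made before the entry $(a,b)$. We can write
$$
\xi'=(1+\eta_1)(1+\eta_2)(1+\eta_5)(1-\eta_6)(1+\eta_7)+\eta_6^2\,\xi'.
$$
By (12), the first term has conditional mean $1$ given $\mathcal F_{a,b}$. The same argument applies to $\xi''$. Therefore
$$
0\le\mathbb E(D^j_{a,b}\mid\mathcal F_{a,b})\le2\epsilon_M^2.
$$

Subtract these conditional means in (15). Then $\sum_jg_j\delta_j$ becomes a sum of martingale differences $M_{a,b}$, in the order of execution, plus a remainder. The remainder has modulus at most
$$
2n\epsilon_M^2\sum_j|g_j|\le\tfrac15\epsilon_M\sum_j|g_j|,
$$
and
$$
|M_{a,b}|\le10.2\,\epsilon_M\sum_j|g_j|W^j_{a,b}.
$$
By Minkowski's inequality, the Euclidean norm of these bounds is at most $10.2\,\epsilon_M\sum_j|g_j|\sqrt{V_j}$. By the Azuma–Hoeffding inequality, $|\sum M_{a,b}|$ exceeds $\lambda$ times this norm with probability at most $2e^{-\lambda^2/2}$. Since $V_j\ge1$ and $\lambda\ge1$, (a) follows.

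For (b) let $g$ be the $j$th unit vector. Given all errors preceding the division in the entry $(a,b)$, the variable $M_{a,b}$ is affine in $\eta_7$. Its slope is $W^j_{a,b}\theta^j_{a,b}/(1+\eta_7)\ge W^j_{a,b}/2$. By (12) and (13),
$$
\mathbb EM_{a,b}^2\ge\tfrac14\kappa^2\epsilon_M^2(W^j_{a,b})^2.
$$
Martingale differences are orthogonal, so summation and the triangle inequality give (b). ∎

**Remark 2.** If $t=1$ and the rounded differences $z-z_i$ are stored and reused, then $1+\delta_j$ contains a product of $n$ rounding factors that are not averaged. This is why they must be recomputed. For divided differences the issue does not arise.

### 4.2. Error analysis of Algorithm II

**Proposition 1.** *Assume (12), $z\ne tz_i$ for all $i$, and one of the following conditions:*

*(i) $f_j$ is the only nonzero value, and (13) holds for the $n$ multiplications and divisions leading from $f_j/(z-tz_j)$ and the differences of knots to $y_j$;*

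*(ii) $p_n\ne0$, and (13) holds for the $n$ multiplications forming $A$.*

*Then, for fixed data and $\epsilon_M\to0$, the relative error of Algorithm II has root mean square at least $\kappa\epsilon_M\sqrt n+O(\epsilon_M^2)$.*

*Proof.* The relative error equals $\sum_k\gamma_k\eta_k+O(\epsilon_M^2)$ with deterministic coefficients $\gamma_k$. For each of the $n$ operations named, $\gamma_k=\pm1$. By (12) the $\eta_k$ are orthogonal, and the claim follows. ∎

## 5. Examples of knots

We first note that averaging may be absent. For $z_i=2^i$ we have $Y_{j+1}\le2^{1-j}$, and $v_i>2^{-j}$ for $i<j$. Hence $a\le1$ on the mean path as long as $b>j$. Also $v_{i+1}\le v_i/2$ for $i>j$. It follows that $\sigma_m\le2h_m$, and $\Phi_j\ge n/2$ for every $j$.

For more regular knots define
$$
G_r(w)=\begin{cases}\sqrt w,&1\le r<2,\\ \sqrt w\,\log(2w),&r=2,\\ w^{1-1/r},&r>2.\end{cases}
$$
Comparison with an integral shows that, with constants depending on $r$,
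$$
\sum_{\nu=1}^{2w}\min\{1,\,w^{(r-1)/2}\nu^{-r/2}\}\asymp G_r(w). \tag{16}
$$
Put $R=z_n-z_0$ and $d=\min(z_j-z_0,\,z_n-z_j)$. Scaling the knots changes neither $\Phi_j$ nor $R/d$.

**Lemma 2.** *Let $w$ be an integer with $1\le w\le\min(j,n-j)$. Suppose that the gaps between consecutive knots from $z_{j-w}$ to $z_{j+w}$ lie in $[1,r]$, and that*
$$
X_{j-w-1}\le\Lambda,\qquad Y_{j+w+1}\le\Lambda,\qquad d\le\Lambda w.
$$
*Then $\Phi_j\le C\big(\sqrt{nR/d}+G_r(w)\big)$, where $C$ depends only on $r$ and $\Lambda$.*

*Proof.* Let $(a,b)$ be the $m$th state of the mean path. Put $\alpha=j-a$ and $\beta=b-j$, and assume by symmetry that $\alpha\ge\beta$. Let $\gamma=e^{-r(\Lambda+1)}<1/2$.

Suppose first that $\beta+1<\gamma w$. The inequality $Y_{b+1}\le X_a$ from (5) and the bounds on the gaps give
$$
\frac1r\log\frac{w}{\beta+1}\le\Lambda+1+\log\frac{w}{\min(\alpha,w)}.
$$
Thus $\alpha<w$ and $\beta+1\ge\gamma w(\alpha/w)^r$.

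If $\beta\ge1$, then $h_m\le1/\beta$. The knots $z_{j+\beta},\dots,z_{j+2\beta}$ give $\sigma_m^2\ge(\beta+1)/(2r\beta)^2$. So $\phi_m\le2r/\sqrt{\beta+1}$, which is also true for $\beta=0$. With $\nu=b-a\le2\alpha<2w$ we obtain
$$
\phi_m\le C\min\{1,\,w^{(r-1)/2}\nu^{-r/2}\}.
$$
Each value of $\nu$ occurs once on the path. By (16) these states contribute at most $CG_r(w)$.

Suppose now that $\beta+1\ge\gamma w$. We show that
$$
\phi_m\le C\sqrt{R/(dm)}. \tag{17}
$$
Let $\beta\ge1$. Then $h_m\le1/\min(\beta,w)\le C/d$, and $\sigma_m^2\ge v_0X_a+v_nY_b\ge\tau_m/d$. At least $m/2$ of the first $m$ removed knots lie on one side, and every $v_i\ge1/R$. So $\tau_m\ge m/(2R)$, and (17) follows.

If $\beta=0$, then $w\le1/\gamma$ and $d\le C$. Moreover $(n-2w)/R\le2\Lambda$ and $2w\le R$, so $m\le n\le CR$. Thus (17) holds again. Summing (17) over $m$ completes the proof. ∎

**Theorem 3.** *Let $r\ge1$ and $0<\omega\le1/2$. If the largest gap between consecutive knots is at most $r$ times the smallest, and $\omega n\le j\le(1-\omega)n$, then*
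$$
V_j\le C(r,\omega)\,G_r(n).
$$
*Conversely, if $n=2j$ and the gaps equal $1$ to the left of $z_j$ and $r$ to its right, then $V_j\ge c(r)\,G_r(n)$.*

*Proof.* Scale the smallest gap to $1$. Lemma 2 applies with $w=\min(j,n-j)$ and $\Lambda=\max(r,1/\omega)$, and we have $R/d\le r/\omega$. Theorem 1 gives the upper bound.

For the converse, consider a state of the mean path with $\alpha=j-a\ge1$ and $\beta=b-j\ge1$, and put $\nu=\alpha+\beta$. Here
$$
h_m=\max\Big(\frac1\alpha,\frac1{r\beta}\Big),\qquad \sigma_m^2\le\frac2\alpha+\frac2{r^2\beta}\le4h_m,
$$
so $\phi_m\ge1/(2\sqrt{r\beta})$. The inequality $X_{a-1}\le Y_b$ gives
$$
\log\frac{j}{\alpha+1}\le\frac1r\Big(1+\log\frac j\beta\Big),
$$
and hence $\beta\le e\,j\,(\nu/j)^r$. Therefore $\phi_m\ge c(r)\min\{1,\,j^{(r-1)/2}\nu^{-r/2}\}$. This also holds if $\alpha\beta=0$, since then $\phi_m=1$. Now apply (16) and Theorem 1. ∎

**Theorem 4.** *For the equidistant knots $z_i=-1+2i/n$ and for the Chebyshev knots $z_i=-\cos(i\pi/n)$,*
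$$
V_j\asymp\min\Big\{n,\ \sqrt{\frac{n}{1-z_j^2}}\Big\},\qquad j=0,\dots,n. \tag{18}
$$
*For equidistant knots we have exactly*
$$
V_j=\frac12\binom{2n+2}{2j+1}\binom nj^{-2}-1. \tag{19}
$$

*Proof.* For equidistant knots $\rho_{a,b}=(b-j)/(b-a)$, so all $\binom nj$ paths are equally likely. Hence
$$
W^j_{a,b}=\binom{a+n-b}{a}\binom{b-a}{j-a}\Big/\binom nj.
$$
We use a classical form of the generating function of the Legendre polynomials,
$$
\sum_{i,k\ge0}\binom{i+k}{i}^2x^{2i}y^{2k}=\Big[\big(1-(x+y)^2\big)\big(1-(x-y)^2\big)\Big]^{-1/2}.
$$
The number $\binom nj^2(V_j+1)$ is the coefficient of $x^{2j}y^{2n-2j}$ in the square of this series. The square equals
$$
\frac1{4xy}\Big(\frac1{1-(x+y)^2}-\frac1{1-(x-y)^2}\Big),
$$
and (19) follows. With $k=n-j$ it can be rewritten as
$$
V_j+1=\frac{(n+1)(2n+1)}{(2j+1)(2k+1)}\cdot\frac{\binom{2n}{n}}{\binom{2j}{j}\binom{2k}{k}}\asymp\frac{n^{3/2}}{\sqrt{(j+1)(k+1)}}.
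$$
Since $1-z_j^2=4jk/n^2$, this gives (18).

For Chebyshev knots we may assume $n\ge4$ and, by symmetry, $1\le j\le n/2$. Then
$$
R=2,\qquad d\asymp1-z_j^2\asymp j^2/n^2,\qquad |z_i-z_j|\asymp|i^2-j^2|/n^2.
$$
For $j<10$ the upper bound follows from $V_j\le n$.

For $j\ge10$ take $w=\lfloor j/10\rfloor$ and $\vartheta=j\pi/n$. The gaps from $z_{j-w}$ to $z_{j+w}$ have the form $2\sin(\pi/2n)\sin x$ with $|x-\vartheta|\le\vartheta/10\le0.16\sin\vartheta$. They are of order $j/n^2$, and their ratios are below $3/2$.

Scale the smallest of these gaps to $1$. Then $d\le Cw$ and $v_i\le Cj/(i-j)^2$, so $\sum_{|i-j|>w}v_i\le C$. Lemma 2 with $r=3/2$ gives $\Phi_j\le C\sqrt{nR/d}$, which is the upper bound.

For the lower bound return to the original scale and let $m\le n/4$. Then $b_m>3n/4$, so $\tau_m\le Y_{b_m}\le2m$. If $a_m<j$, then $h_m\ge1/d$, and (6) gives $\sigma_m^2\le h_m^2+2h_m\tau_m$. Hence $\phi_m\ge(1+nd)^{-1/2}$, which is also true if $a_m=j$. Thus $\Phi_j\ge\lfloor n/4\rfloor(1+nd)^{-1/2}$, and Theorem 1 completes the proof. ∎

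For the middle equidistant knot, (19) gives $V_{n/2}\sim\sqrt{\pi n}$. Table 1 compares the resulting growth with the square root rule. Its entries are values of (19), not measured errors.

*Table 1: Growth factors for the middle equidistant knot.*

| $n$ | $\sqrt n$ | $\sqrt{V_{n/2}}$ |
|---|---|---|
| 10 | 3.16 | 2.13 |
| 100 | 10.0 | 4.09 |
| 1000 | 31.6 | 7.42 |

We finish by passing from single knots to the whole computed value.

**Proposition 2.** *Let the knots be as in Theorem 4, and let the assumptions of Theorem 2 hold. Suppose that either $z=1$, $t=0$, or $t=1$, $|z|\le1-\omega$ with $\omega>0$. Then for $\lambda\ge1$, with probability at least $1-2e^{-\lambda^2/2}$, Algorithm I satisfies*
$$
|\tilde p_n-p_n|\le C\lambda\,\epsilon_M\,n^{1/4}\,\max_j|f_j|\sum_j|\ell_j|, \tag{20}
$$
*where $C$ depends at most on $\omega$. If moreover $0<\max|f_j|\le K\min|f_j|$, then on the same event (2) holds with backward errors all bounded by $CK\lambda\,\epsilon_M\,n^{1/4}$.*

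*Proof.* Let $\mu_j$ be the numbers $\prod_{i\ne j}|z_j-z_i|^{-1}$, normalized to have sum $1$. We claim that
$$
\sum_j\mu_j\sqrt{V_j}\le Cn^{1/4}. \tag{21}
$$
For Chebyshev knots $\mu_j\le1/n$. The claim then follows from (18) and $\sum_{0<j<n}\sin(j\pi/n)^{-1/2}\le Cn$. For equidistant knots $\mu_j=2^{-n}\binom nj$, so $\sum\mu_jz_j^2=1/n$. The knots with $|z_j|>1/2$ have total weight at most $4/n$, and (18) again gives (21).

By (14), to prove (20) it suffices to show that
$$
\sum_j|\ell_j|\sqrt{V_j}\le Cn^{1/4}\sum_j|\ell_j|.
$$
By continuity we may assume $z\ne tz_j$ for all $j$. Then $|\ell_j|$ is proportional to $\mu_j/|z-tz_j|$, and for $t=0$ the required inequality is (21).

Let $t=1$. The knots with $|z_j|\le1-\omega/2$ satisfy $\sqrt{V_j}\le Cn^{1/4}$ by (18). For the others $|z-z_j|\ge\omega/2$, while $\sum_j\mu_j/|z-z_j|\ge1/2$. Their contribution is therefore bounded by means of (21). This proves (20).

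For the last statement take as backward errors the numbers $\operatorname{sign}(f_j\ell_j)\,(\tilde p_n-p_n)/\sum_i|f_i\ell_i|$. ∎

**Remark 3.** If each gap is multiplied by a factor between $e^{-1/n}$ and $e^{1/n}$, then each transition probability changes by a factor of at most $e^{2/n}$. So $V_j$ and $\mu_j$ change only by bounded factors. Hence (18) and Proposition 2 remain true for rounded knots, provided $n^3\epsilon_M$ is sufficiently small.

At Chebyshev knots, with $t=1$ and $z\in[-1,1]$, we have $\sum_j|\ell_j|=O(\log n)$. For bounded data and an interior point $z$, the error of Aitken's algorithm is therefore $O(\epsilon_Mn^{1/4}\log n)$ with high probability. If $|p_n|$ stays away from zero and (13) holds, the first-order error of Algorithm II has root mean square at least of order $\epsilon_M\sqrt n$, by Proposition 1. In this setting the classical algorithm is asymptotically the more accurate of the two.
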